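\documentclass[a4paper]{article}

\usepackage{amsfonts,amsmath}
\usepackage{latexsym,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{{\rm conv}\,}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\dist}{{\rm dist}}
\newcommand{\dv}{{\rm div}\,}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Condensation in the large deviations of intrinsic volumes of random polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $K_n$ be the convex hull of $n$ independent uniform points in a convex body $K\subset\R^d$ with $C^2_+$ boundary. We determine the exponential rate of the probability that the deficit $V_s(K)-V_s(K_n)$ of an intrinsic volume differs from its mean by a constant factor, and we study $K_n$ conditioned on a large deficit. For the volume, and for the ball, the deficit stays spread over the boundary. For $d\ge3$, $1\le s<d$ and $C^4_+$ boundary there is a phase transition, provided that the maxima of the $(d-s)$-th mean curvature are nondegenerate: beyond a finite threshold the rate function is linear, and a positive fraction of the deficit condenses at these maxima. If moreover $d\geq4$ and the maximum point is unique, the condensate is a single dent of width $n^{-2/((d+1)(d+3))}$ and depth $n^{-8/((d+1)(d+3))}$ with an explicit quartic profile. The main tools are a local form of Kubota's formula and Bronshtein's entropy bound.
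\end{abstract}

\section{Notation}

Throughout the paper $d\ge2$, $m=d-1$, $s\in\{1,\dots,d\}$ and $j=d-s$. The $s$-th intrinsic volume is $V_s$, and $V=V_d$. The unit ball of $\R^k$ is $B^k$ and its volume is $\kappa_k$. The Grassmannians $G(d,s)$ and $G(m,j)$ carry their Haar probability measures $dL$ and $dF$, and $X|L$ is the orthogonal projection of $X$ to $L$. For a positive definite matrix $Q$ we write $Q_F$ for its compression to a subspace $F$. The inverse $Q_F^{-1}$ is extended by zero on $F^\perp$.

We fix a convex body $K\subset\R^d$ with $V(K)=1$ whose boundary is $C^2_+$. Here $C^k_+$ means of class $C^k$ with positive Gaussian curvature. At $x\in\partial K$ the outer unit normal is $\nu(x)$, the principal curvatures are $k_1,\dots,k_m$, and $\sigma_i(x)$ is their $i$-th normalized elementary symmetric function. Set
$$\rho(x)=\binom mj\frac{\sigma_j(x)}{\kappa_j},\qquad \rho^*=\max_{\partial K}\rho,\qquad \theta_*=\frac1{\rho^*},\qquad Z=\{x:\rho(x)=\rho^*\}.$$
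The function $\rho$ is the first variation of $V_s$: if $\partial K$ moves inwards with normal speed $\varphi$, then $V_s$ decreases at rate $\int_{\partial K}\rho\varphi\,dx$. The $m$-dimensional measure of a subset $U$ of $\partial K$ or of $\R^m$ is $|U|$.

For a compact convex $P\subset K$ and a relatively open $U\subset\partial K$ let
$$D(P)=V_s(K)-V_s(P),\qquad P^U=\conv(P\cup(\partial K\setminus U)).$$
We call $D(P)$ the \emph{deficit} of $P$, and regard $D(P^U)$ as the part of it that is located in $U$.

The convex hull of $n$ independent uniform points of $K$ is $K_n$. That of a Poisson process of intensity $n$ in $K$ is $\Pi_n$. We put
$$\eps=n^{-\frac1{d+1}},\qquad a_n=n^{\frac{d-1}{d+1}}=n\eps^2=\eps^{-m},$$
$$Y_n=\eps^{-2}D(K_n),\qquad Y_n(U)=\eps^{-2}D(K_n^U),\qquad \PP_\tau=\PP(\,\cdot\mid Y_n\ge\tau).$$
The letter $c$ denotes positive constants that may change from line to line. They may depend on $K$, on $s$ and on parameters that have been declared fixed, while $c_d$ depends on $d$ only. We write $f\ll g$ if $f\le cg$ for large $n$, and $f\approx g$ if $f\ll g\ll f$.

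\section{History and results}

The first order behaviour of the deficit is given by
\begin{equation}\label{lln}
Y_n\longrightarrow\tau_0=c_{d,s}\int_{\partial K}\sigma_{d-1}(x)^{\frac1{d+1}}\sigma_{d-s}(x)\,dx .
\end{equation}
For the expectation this was shown by B\'ar\'any \cite{Bar92} and Reitzner \cite{Rei04}. B\'ar\'any, Fodor and V\'{\i}gh \cite{BFV} proved that the variance of $V_s(K_n)$ has order $n^{-(d+3)/(d+1)}$ for every $s$, and deduced that (\ref{lln}) holds almost surely. Variance asymptotics in the ball were found by Calka, Schreiber and Yukich \cite{CSY}. Central limit theorems in smooth bodies are due to Th\"ale, Turchi and Wespi \cite{TTW} and to Lachi\`eze-Rey, Schulte and Yukich \cite{LSY}. In all of these results the intrinsic volumes behave alike, and $s$ and $K$ affect only the constants.

Less is known about how unlikely a failure of (\ref{lln}) is, and about how it comes about. For the volume, Vu \cite{Vu} proved concentration inequalities, and Brunel \cite{Bru} obtained an exponential tail bound from the metric entropy of convex sets. Calka and Schreiber \cite{CS} estimated large deviation probabilities of the vertex number in the ball. Grote and Th\"ale \cite{GT} proved concentration inequalities and moderate deviation principles for all intrinsic volumes of Poisson polytopes in the ball. Closest to our subject is the work of Schreiber \cite{Schr}. He found a critical value of the exponential tilt for high density Boolean models, and applied this to moderate deviations of the mean width of random polytopes in the ball.

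We show that on the scale of (\ref{lln}) the lower intrinsic volumes no longer behave like the volume, and a general smooth body no longer behaves like the ball. The first step is to find the exponential rate.

\begin{theorem}\label{ldp}
Let $K$ have $C^2_+$ boundary and let $1\le s\le d$. There is a function $\psi(\theta,x)$ on $\R\times\partial K$, convex in $\theta$, depending on $x$ only through the principal curvatures, and finite exactly when $\theta\rho(x)\le1$, with the following property. Put
$$\Lambda(\theta)=\int_{\partial K}\psi(\theta,x)\,dx,\qquad I(\tau)=\sup_{\theta\le\theta_*}(\theta\tau-\Lambda(\theta)).$$
Then $\Lambda(\theta_*)<\infty$, the function $I$ is finite on $(0,\infty)$ and vanishes only at $\tau_0$, and
\begin{align*}
\lim_{n\to\infty}a_n^{-1}\log\PP(Y_n\ge\tau)&=-I(\tau)\qquad(\tau\ge\tau_0),\\
\lim_{n\to\infty}a_n^{-1}\log\PP(Y_n\le\tau)&=-I(\tau)\qquad(0<\tau\le\tau_0).
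\end{align*}
\end{theorem}

The function $\psi$ is defined in Section~\ref{free} as a limit; we have no closed formula for it. Its one-sided derivatives in $\theta$ define two thresholds,
$$\tau_c^\pm=\int_{\partial K}\partial^\pm\psi(\theta_*,x)\,dx .$$
Let $Z_\eta$ be the open $\eta$-neighbourhood of $Z$ in $\partial K$.

\begin{theorem}\label{transition}
Let $K$ have $C^2_+$ boundary and let $1\le s\le d$.
\begin{itemize}
\item[(i)] We have $\tau_0<\tau_c^-\le\tau_c^+\le\infty$, and $I(\tau)\ge\theta_*\tau-\Lambda(\theta_*)$, with equality if and only if $\tau\ge\tau_c^-$.
\item[(ii)] If $s=d$, or if $K$ is a ball, then $\tau_c^-=\infty$. If $d\ge3$, $s<d$, the boundary is $C^4_+$, and the Hessian of $\rho$ is negative definite at each point of $Z$, then $\tau_c^+<\infty$.
\item[(iii)] Let $\tau_0<\tau<\tau_c^-$ and $\delta>0$. There is $\eta>0$ such that, with $\PP_\tau$-probability tending to $1$, $Y_n(U)\le\delta$ for all open $U\subset\partial K$ of diameter at most $\eta$.
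\item[(iv)] Let $\tau>\tau_c^+$ and $\delta>0$. For all sufficiently small $\eta>0$,
$$\lim_{n\to\infty}\PP_\tau\big(\tau-\tau_c^+-\delta\le Y_n(Z_\eta)\le\tau-\tau_c^-+\delta\big)=1 .$$
\end{itemize}
\end{theorem}

So in the second case of (ii) the boundary at large can absorb only a bounded amount of deficit, and the rest goes to finitely many points. Our main result describes $K_n$ near such a point.

Suppose that $s<d$ and that $Z$ consists of one nondegenerate maximum point $x_0$. Use coordinates $y\in\R^m$ along the principal directions in the tangent hyperplane at $x_0$. Let $f_n(y)$ be the distance from $\partial K$ to $K_n$ above $y$, measured in the direction $-\nu(x_0)$. Define positive definite matrices $H$ and $A$ by
$$\rho=\rho^*-\langle Hy,y\rangle+o(\|y\|^2),\qquad A={\rm diag}\Big(\frac{\partial\rho}{\partial k_1},\dots,\frac{\partial\rho}{\partial k_m}\Big)\ \text{ at }x_0 .$$
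There is a unique positive definite matrix $S$ with
\begin{equation}\label{riccati}
4\,\tr(AS)\,S+8\,SAS=H
\end{equation}
(see Section~\ref{dentproof}). For $\alpha\ge0$ we set
$$g_\alpha(y)=\big(\max\{\alpha-\langle Sy,y\rangle,0\}\big)^2 .$$

\begin{theorem}\label{dent}
Let $d\ge4$ and $1\le s<d$. Let $K$ have $C^4_+$ boundary, and assume that $\sigma_{d-s}$ attains its maximum at a single point, with negative definite Hessian. Let $\tau>\tau_c^+$ and
$$r=n^{-\frac2{(d+1)(d+3)}}.$$
There are random numbers $\alpha_n$ such that, in $\PP_\tau$-probability,
$$\int_{\|y\|\le R}\big|r^{-4}f_n(ry)-g_{\alpha_n}(y)\big|\,dy\longrightarrow0\quad\text{for every }R>0,$$
and the distance of $\rho^*\int g_{\alpha_n}$ from $[\tau-\tau_c^+,\tau-\tau_c^-]$ tends to $0$.

If $\tau_c^-=\tau_c^+$, the limit profile is therefore deterministic. This equality holds when $s=1$ and $\partial K$ is real analytic. For each $s<d$ it holds for all bodies as above outside a meagre set, in the $C^4$ topology of support functions.
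\end{theorem}

For instance, in $\R^4$ the dent has width $n^{-2/35}$ and depth $n^{-8/35}$, whereas the usual local scales of $K_n$ are $n^{-1/5}$ and $n^{-2/5}$. We do not prove the shape theorem for $d=3$ or the existence of a transition for $d=2$, and we do not know whether the two thresholds can ever differ.

The mechanism is as follows. Keeping a region of volume $v$ near $x$ free of points has probability about $e^{-nv}$. By Kubota's formula it reduces $V_s$ by at most about $\rho(x)v$. A narrow dent makes the best use of the maximum of $\rho$. But when $s<d$, a dent with steep walls is partly hidden in the projections. The balance of these two effects determines $r$ and $g_\alpha$. The outcome is analogous to the droplets of random interface models in \cite{BAD} and \cite{BI}.

\section{Tools}

A \emph{cap} is a set $C(z,h)=\{p\in K:\langle z-p,\nu(z)\rangle<h\}$, where $z\in\partial K$ and the \emph{height} $h>0$ is at most the width of $K$ in the direction $\nu(z)$. Its \emph{trace} $C(z,h)\cap\partial K$ is connected. Since $\partial K$ is $C^2_+$, the cap has volume $\approx h^{(d+1)/2}$ and diameter $\approx\sqrt h$, and it contains $C(z',h/2)$ when $\|z-z'\|\le c\sqrt h$. A cap is \emph{empty} for $P$ if it misses $P$.

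By Vitali's selection argument, every family of caps has a pairwise disjoint subfamily $(C_i)$ such that each member meets some $C_i$ of at least half its height. Hence, if $\bar h(x)$ is the supremum of the heights of the members containing $x$ (zero if there are none), then
\begin{equation}\label{vitali}
\int_{\partial K}\bar h\,dx\ll\sum_iV(C_i).
\end{equation}

Our first tool is the following theorem from \cite{Bro}.

\begin{theorem}[Bronshtein]\label{bron}
Let $M\subset\R^d$ be a convex body and $0<\gamma\le1$. There is a family of at most $\exp(c_M\gamma^{-m/2})$ compact convex subsets of $M$ such that each compact convex $P\subset M$ satisfies $P\subset P^+\subset P+\gamma B^d$ for some member $P^+$. The constant $c_M$ depends only on $d$ and the diameter of $M$.
\end{theorem}

Putting $M$ in John's position gives an \emph{affine form}: $\exp(c_d\gamma^{-m/2})$ sets suffice to achieve $P\subset P^+$ and $V(P^+\setminus P)\le\gamma V(M)$. The next lemma is a variant of Brunel's inequality \cite{Bru}, with the same idea of proof.

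\begin{lemma}\label{expmom}
If $X$ is a Poisson process of intensity $\lambda\ge1/V(M)$ in a convex body $M$, then
$$\E\exp\big(\lambda V(M\setminus\conv X)\big)\le\exp\big(c_d(\lambda V(M))^{\frac m{m+2}}\big).$$
\end{lemma}

\begin{proof}
The random variable is at most $e^{\lambda\gamma V(M)}\sum_{P^+}\I(X\subset P^+)e^{\lambda V(M\setminus P^+)}$, and each summand has mean $1$. Take $\gamma=(\lambda V(M))^{-2/(m+2)}$.
\end{proof}

Let $\G_T$ be the class of compact convex $P\subset K$ with $V(K\setminus P)\le T\eps^2$. By Lemma~\ref{expmom},
\begin{equation}\label{tight}
\PP(\Pi_n\notin\G_T)\le e^{-(T-c_d)a_n}.
\end{equation}
For fixed $T$, the empty caps of a member of $\G_T$ have diameter $\ll\ell$, where
$$\ell=\eps^{2/(d+1)}.$$
The Poisson process has exactly $n$ points with probability $\approx n^{-1/2}$. Therefore an upper bound for the mean of a nonnegative function of $\Pi_n$ holds for $K_n$ too, up to a factor $c\sqrt n$.

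Next we localize the deficit. Let $r_0$ be the radius of a ball that rolls freely in $K$, and let $t_0\le r_0/2$ be a small constant. We say that $P$ is \emph{close} if its empty caps have height at most $t_0$. For such $P$, and for $W\subset\partial K$, let
\begin{align*}
u_P(x)&=\min\{t\ge0:x-t\nu(x)\in P\},\\
\T(W)&=\{x-t\nu(x):x\in W,\ 0\le t\le t_0\}.
\end{align*}
Disjoint sets $W$ have disjoint tubes $\T(W)$. For the ball, a representation similar to the following one appears in \cite{CSY}.

\begin{lemma}\label{kubota}
To each close $P$ one can assign a function $\xi_P$ on $\partial K$ with the properties below, where $h$ is an upper bound for the heights of the empty caps.
\begin{itemize}
\item[(a)] $(1-ch)\int\xi_P\le D(P)\le\int\xi_P$.
\item[(b)] $0\le\xi_P\le\rho\,u_P$, and $\int_Wu_P\le(1+ch)V(\T(W)\setminus P)$ for Borel sets $W$.
\item[(c)] $\xi_P(x)$ is an increasing function of the family of empty caps that contain $x$. It is zero if there are none, and adding caps of height at most $t$ to the family raises it by at most $\rho(x)t$.
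\end{itemize}
Moreover, $u_P\le u_{P^+}+2\gamma$ if $P\subset P^+\subset K\cap(P+\gamma B^d)$ and $\gamma\le r_0/2$.
\end{lemma}

\begin{proof}
For $L\in G(d,s)$, the relative boundary points of $K|L$ correspond bijectively to the points $x\in\partial K$ with $\nu(x)\in L$. For such $x$ let $u_L(x)$ be the least $t\ge0$ with $(x-t\nu(x))|L\in P|L$. Clearly $u_L\le u_P$. A ball of radius $r_0$ rolls freely in $K|L$, so normal coordinates in $L$ give
$$(1-ch)\int_{\partial(K|L)}u_L\le V_s(K|L)-V_s(P|L)\le\int_{\partial(K|L)}u_L .$$
Insert this in Kubota's formula $V_s(P)=\binom ds\frac{\kappa_d}{\kappa_s\kappa_j}\int V_s(P|L)\,dL$. By the projection formula for curvature measures \cite[Theorem 6.2.2]{SW}, the resulting measure on pairs $(x,L)$ has $x$-marginal $\rho(x)\,dx$. Let $\xi_P(x)$ be $\rho(x)$ times the conditional mean of $u_L(x)$ given $x$. Then (a) and the first part of (b) hold. The second part follows from normal coordinates in $\R^d$.

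By separation, $u_L(x)$ is the supremum of those $t\le t_0$ for which $x-t\nu(x)$ lies in an empty cap with normal in $L$. Such a cap has height more than $t$. It misses $x-r_0\nu(x)$, so it contains $x$. This gives (c).

Finally, $P$ contains the ball of radius $r_0/2$ about $x-r_0\nu(x)$, and a point within distance $\gamma$ of $x-u_{P^+}(x)\nu(x)$. A convex combination of this point and a suitable point of the ball, with weight $2\gamma/r_0$ on the latter, lies on the normal at depth at most $u_{P^+}(x)+2\gamma$.
\end{proof}

The empty caps of $P^U$ are the empty caps of $P$ with trace in $U$. So $\xi_{P^U}$ increases with $U$ and vanishes outside $U$. It equals $\xi_P$ at $x$ if all empty caps containing $x$ have trace in $U$. If $U$ is a disjoint union of open sets $U_i$ of small diameter, then
\begin{equation}\label{additive}
\xi_{P^U}=\sum_i\xi_{P^{U_i}},
\end{equation}
because traces are connected. A cap with trace in $U_i$ lies in $\T(U_i)$, so $\Pi_n^{U_i}$ depends only on the Poisson points in $\T(U_i)$.

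We also need an exact formula in a chart. Take a boundary point as origin and its inner normal as the last axis. Near the origin $K$ is the epigraph of a function $\phi$. We write $(y,t)$ for the point $(y,\phi(y)+t)$; these coordinates preserve volume. Let
$$\beta(y,v)=\phi(y+v)-\phi(y)-\langle\nabla\phi(y),v\rangle\approx\|v\|^2.$$
Near the origin a close set $P$ is given by $t\ge f(y)$, and we call $f$ its \emph{gap}. For $F\in G(m,j)$ put
\begin{equation}\label{infconv}
f_F(y)=\min_{v\in F}\big(f(y+v)+\beta(y,v)\big)\le f(y).
\end{equation}
The minimum is attained at some $v$ with $\|v\|^2\ll f(y)$. The function $v\mapsto f(y+v)+\beta(y,v)$ is convex. Hence $f_F(y)$ is also the supremum of those $t$ for which, for some $p\perp F$, the cap
\begin{equation}\label{chartcap}
\{(y+v,t'):0\le t'<t+\langle p,v\rangle-\beta(y,v)\}
\end{equation}
is empty. The projection of such a cap to $\R^m$ is called its \emph{base}.

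\begin{lemma}\label{chart}
Let $P$ and $P'$ be close sets with gaps $f$ and $f'$, which differ only in a small neighbourhood of the origin. Then
$$D(P)-D(P')=\int_{G(m,j)}\int w(y,F)\big(f_F(y)-f'_F(y)\big)\,dy\,dF,$$
where, with a constant $c$ depending only on $d$ and $s$,
$$w(y,F)=c\,\big(1+\|\nabla\phi(y)|F\|^2\big)^{-\frac{d+1}2}\det(\nabla^2\phi(y))_F .$$
Furthermore $\int w(y,F)\,dF=\rho(y)$, the value of $\rho$ at the boundary point above $y$.
\end{lemma}

\begin{proof}
For almost every $L$ we have, in Cartesian coordinates, $L^\perp=\{(v,\langle p,v\rangle):v\in F\}$ with unique $F\in G(m,j)$ and $p\in F$. Spanning $L^\perp$ by Gaussian vectors shows that $dL=c(1+\|p\|^2)^{-d/2}dp\,dF$.

Consider the linear map $(z+v,t)\mapsto(z,t-\langle p,v\rangle)$, where $z\in F^\perp\subset\R^m$ and $v\in F$. Its kernel is $L^\perp$ and its Jacobian on $L$ is $(1+\|p\|^2)^{1/2}$. Over $z$, the image of $K$ begins at height $\min_v(\phi(z+v)-\langle p,v\rangle)$. The minimum is attained at the point $y=z+v$ with $\nabla\phi(y)|F=p$. The images of $P$ and $P'$ begin higher by $f_F(y)$ and $f'_F(y)$. They differ nowhere else: a point of $P$ whose image is outside that of $P'$ lies near the origin, in a small empty cap of $P'$ with normal in $L$. Kubota's formula and the substitution $dz\,dp=\det(\nabla^2\phi)_F\,dy$ now give the first claim.

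For the second, take $P'=K$ and $f=t\varphi$ with a smooth bump $\varphi\ge0$. Then $f_F=t\varphi+O(t^2)$, and we compare with the first variation of $V_s$.
\end{proof}

The last tool is a cap covering estimate in the manner of B\'ar\'any and Larman \cite{BL}. We use the Harris inequality \cite[Theorem 20.4]{LP}, by which increasing events of a Poisson process are positively correlated.

\begin{lemma}\label{skeleton}
Suppose that $\Gamma\subset\partial K$ can be covered by $N$ balls of radius $\eps$. Let $h_\Gamma(x)$ be the supremum of the heights of the empty caps of $\Pi_n$ that contain $x$ and meet $\Gamma$. There are $c_1,c_2>0$ such that for all $\delta>0$
$$\PP\Big(\int h_\Gamma\ge\delta\eps^2\Big)\le e^{c_1N-c_2\delta a_n},\qquad\PP(\sup h_\Gamma\le\eps^2)\ge e^{-c_1N}.$$
\end{lemma}

\begin{proof}
For $k\ge0$, a net of centres provides a family $\mathcal C_k$ of $O(N)$ caps of height $4^k\eps^2/2$ such that every cap that meets $\Gamma$ and has height in $[4^k\eps^2,4^{k+1}\eps^2)$ contains one of them. Caps of height below $\eps^2$ contribute $O(N/n)$ to $\int h_\Gamma$. By (\ref{vitali}),
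$$n\int h_\Gamma\ll N+\max_{\mathcal S}\,n\sum_{C\in\mathcal S}V(C),$$
where $\mathcal S$ runs over the families of disjoint empty members of $\bigcup_k\mathcal C_k$. Replacing the maximum by a sum, we get
$$\E\max_{\mathcal S}\exp\Big(\frac n2\sum_{C\in\mathcal S}V(C)\Big)\le\prod_k\prod_{C\in\mathcal C_k}\big(1+e^{-nV(C)/2}\big)\le e^{cN}.$$
This proves the first bound.

A cap containing $x\in\partial K$ contains caps of all smaller heights that contain $x$. To see this, take convex combinations of the affine functions that define the cap and the tangent hyperplane at $x$. Thus $\sup h_\Gamma\le\eps^2$ if no member of $\mathcal C_0$ is empty, and the Harris inequality gives the second bound.
\end{proof}

\section{The free energy}\label{free}

We work with the paraboloid scaling limit of \cite{SY}, \cite{CSY} and \cite{CY}. Approximation by independent blocks is a standard route to large deviations, see \cite{SeY}. Here the approximation error does not have all exponential moments, and Lemma~\ref{upper} is needed to reach the critical tilt.

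Let $X$ be a Poisson process of intensity $1$ in $\R^m\times[0,\infty)$. In this model the caps are the sets $\{(y,t):0\le t<h-\|y-z\|^2/2\}$. Given a bounded open $U\subset\R^m$, a cap is \emph{admissible} if it misses $X$ and its base lies in $U$. Let $f^U_F(y)$ be the supremum of $0$ and of the values $h-\|y-z\|^2/2$ over the admissible caps with $y-z\perp F$. For a probability measure $\pi$ on $G(m,j)$ put
$$\D(U)=\int\!\!\int f^U_F(y)\,dy\,\pi(dF).$$
This bounded random variable increases with $U$, and its law is translation invariant. Over disjoint open sets it is additive, with independent summands. Packing a large parallelepiped with translates of a given one, we see that
\begin{equation}\label{Psi}
\Psi(\vartheta,\pi)=\lim_{R\to\infty}|RU|^{-1}\log\E e^{\vartheta\D(RU)}
\end{equation}
exists and is the same for all open parallelepipeds $U$. Along $R=2^k$ the convergence is increasing for $\vartheta\ge0$ and decreasing for $\vartheta\le0$. In this section and the next, $R$ is a power of $2$.

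\begin{lemma}\label{model}
\begin{itemize}
\item[(a)] $\Psi(\cdot,\pi)$ is convex and nondecreasing. It is finite and continuous on $(-\infty,1]$ and infinite on $(1,\infty)$, and $0\le\Psi\le c_d$ on $[0,1]$.
\item[(b)] If $\pi\ge(1-\delta)\pi'$, then $\Psi(\vartheta,\pi)\le\Psi(\vartheta,\pi')+c_d\delta$ for $0\le\vartheta\le1$.
\item[(c)] The left derivative of $\Psi(\cdot,\pi)$ at $1$ is infinite.
\end{itemize}
\end{lemma}

\begin{proof}
Let $U=U_R=(-R,R)^m$. The map $(y,t)\mapsto(y,t+\|y\|^2/2)$ turns our caps into caps of a solid paraboloid. The admissible ones lie in a closed cap $M$ of volume $\approx R^{m+2}$, and $\D(U)\le V(M\setminus\conv(X\cap M))$. Lemma~\ref{expmom} gives $\Psi(1)\le c_d$. Convexity and $\Psi(0)=0$ then give finiteness on $(-\infty,1]$. On $[0,1]$ the function $\Psi$ is a supremum of continuous functions, so it is left continuous at $1$. With probability $e^{-t|U|}$ there is no point in $U\times[0,t]$, and then $\D(U)\ge(1-o(1))t|U|$. So $\Psi(\vartheta)\ge t(\vartheta-1)$ for all $t,\vartheta>0$. This proves (a).

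For (b), write $\pi=(1-\delta)\pi'+\delta\pi''$ and use H\"older's inequality and (a).

For (c), let $0<\vartheta<1$ and $q=\partial^+\Psi(\vartheta)$. Let $X_1$ be the part of $X$ above height $1$, and let $\D_1$ be the functional of $X_1$. Lowering $X_1$ by $1$ gives a copy of $X$, with functional $\D'$. Raising and lowering caps by $1$, we find that
$$\D'(U_{R-2})+|U_{R-2}|\le\D_1(U)\le\D'(U)+|U|.$$
Hence the limit (\ref{Psi}) for $\D_1$ is $\Psi(\vartheta)+\vartheta$, and likewise for nearby values of $\vartheta$. By the exponential Chebyshev inequality, the event $\{\D_1(U)\le(q+2)|U|\}$ carries at least half of $\E e^{\vartheta\D_1(U)}$ for large $R$.

Condition on an $X_1$ in this event, and let $h=8\cdot10^m(q+2)$. Let $W$ be the union of the bases of the caps of height more than $h$ that are admissible for $X_1$. For each such base, $f^U_F\ge h/4$ on the concentric ball of half the radius. Vitali's lemma therefore gives $|W|\le4\cdot10^m\D_1(U)/h\le|U|/2$.

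A point of $X\setminus X_1$ above $U\setminus W$ destroys only admissible caps of height at most $h$. So it lowers the functional by at most $b=\kappa_mh(8h)^{m/2}$. Forbidding points in $W\times[0,1]$, we obtain
\begin{align*}
\E(e^{\vartheta\D(U)}\mid X_1)&\ge\exp\big(\vartheta\D_1(U)-|W|-(1-e^{-b})|U\setminus W|\big)\\
&\ge\exp\big(\vartheta\D_1(U)-|U|+e^{-b}|U|/2\big).
\end{align*}
Thus $\Psi(\vartheta)\ge\Psi(\vartheta)+\vartheta-1+e^{-b}/2$. As $\vartheta\to1$ this forces $b\to\infty$, and so $q\to\infty$.
\end{proof}

For $x\in\partial K$ take the chart with origin $x$, and let $Q=\nabla^2\phi(0)$. Let $\pi_x$ be the image of the probability measure $\rho(x)^{-1}w(0,F)\,dF$ under $F\mapsto Q^{1/2}F$. Its density is positive and smooth in $(Q,F)$. We define
\begin{equation}\label{psi}
\psi(\theta,x)=\sigma_m(x)^{\frac1{d+1}}\,\Psi(\theta\rho(x),\pi_x).
\end{equation}
The model is rotation invariant, so $\psi$ depends on $x$ only through the principal curvatures. By Lemma~\ref{model}, $\psi$ is continuous on $[0,\theta_*]\times\partial K$, and $\Lambda(\theta)$ is finite exactly for $\theta\le\theta_*$.

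Now we cut $\partial K$ into blocks. Divide each facet of a fixed cube containing $K$ into $\lfloor1/(R\eps)\rfloor^m$ congruent open cubes, and project them to $\partial K$ from an interior point of $K$. The images are the \emph{cells} $U_i$. They have diameter $\approx R\eps$ and area $\approx(R\eps)^m$. The remaining set $\Gamma=\partial K\setminus\bigcup U_i$ can be covered by $O(a_n/R)$ balls of radius $\eps$. The random variables
$$D_i=\int\xi_{\Pi_n^{U_i}}$$
are independent, and $0\le nD_i\ll R^{d+1}$.

\begin{lemma}\label{cells}
Let $\theta(\cdot)$ be bounded and almost everywhere continuous on $\partial K$, and let $\theta_i=\sup_{U_i}\theta$. Then
$$\lim_{n\to\infty}a_n^{-1}\sum_i\log\E e^{n\theta_iD_i}=\int_{\partial K}\psi_R(\theta(x),x)\,dx .$$
Here, with $\pi=\pi_x$ and a parallelepiped $U_x$ that does not depend on $R$,
$$\psi_R(\theta,x)=\sigma_m(x)^{\frac1{d+1}}\,|RU_x|^{-1}\log\E e^{\theta\rho(x)\D(RU_x)}.$$
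\end{lemma}

\begin{proof}
Almost every $x$ lies in a cell $U_{i(x)}$ for all large $n$. In the chart at $x$ apply the map
$$(y,t)\mapsto(b\,\eps^{-1}Q^{1/2}y,\ b^2\eps^{-2}t),\qquad b=\sigma_m(x)^{-\frac1{2(d+1)}}.$$
It multiplies volumes by $n$ and areas by $a_n\sigma_m(x)^{1/(d+1)}$. So the Poisson process may be identified with $X$ on bounded sets. The function $\beta$ becomes $\|v\|^2/2+o(1)$, locally uniformly. Up to a bounded translation, the cell becomes a set lying between two homothets, with ratios $1\pm o(1)$, of a parallelepiped $RU_x$.

The caps (\ref{chartcap}) with base in this set have bounded parameters. Hence a cap that is admissible in either of the two settings becomes admissible in the other after $t$ is decreased by $o(1)$. So the functions $f_F$ of the two settings differ by $o(1)$, uniformly in $y$, $F$ and the configuration. By Lemmas~\ref{kubota}(a) and \ref{chart}, $nD_{i(x)}$ converges in law to $\rho(x)\D(RU_x)$. Thus the bounded functions
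$$x\mapsto(a_n|U_{i(x)}|)^{-1}\log\E\exp(n\theta_{i(x)}D_{i(x)})$$
converge almost everywhere to $\psi_R(\theta(x),x)$, and we integrate.
\end{proof}

\begin{lemma}\label{upper}
Let $\theta(\cdot)$ be almost everywhere continuous, with $0\le\theta\rho\le1$ everywhere on $\partial K$. For every $T$,
$$\limsup_{n\to\infty}a_n^{-1}\log\E\Big[\exp\Big(n\int\theta\,\xi_{\Pi_n}\Big);\ \Pi_n\in\G_T\Big]\le\int_{\partial K}\psi(\theta(x),x)\,dx .$$
The same holds for $K_n$.
\end{lemma}

\begin{proof}
We use parameters $b\ge1$, $\delta\in(0,1)$, an integer $J$, and the cell size $R$. No constant below depends on them. Assume that $P=\Pi_n\in\G_T$.

Call a cap \emph{big} if its diameter exceeds $\delta R\eps$, and call a cell \emph{bad} if it meets a big empty cap. Choose a Vitali subfamily of the big empty caps, with diameters $\ell_i$. Then $\sum\ell_i^{m+2}\ll T\eps^2$, and each bad cell lies within distance $O(\ell_i/\delta)$ of the $i$-th selected cap for some $i$. So the bad cells have total area
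$$\ll\delta^{-m}\sum\ell_i^m\ll T\delta^{-m-2}R^{-2}.$$
Consider the layers
$$\Gamma_k=\{x:k\delta R\eps<\dist(x,\Gamma)\le(k+1)\delta R\eps\},\qquad0\le k<J.$$
For one of them $\int_{\Gamma_k}u_P\le2T\eps^2/J$. Let $U$ be the set of those points of the good cells whose distance from $\Gamma$ exceeds $k\delta R\eps$, and let $W=\partial K\setminus U$. Then
$$|W|\ll\omega:=J\delta+T\delta^{-m-2}R^{-2}.$$
Every empty cap that contains a point of $U\setminus\Gamma_k$ has its trace in $U$. So $\xi_P=\xi_{P^U}$ on $U\setminus\Gamma_k$. Elsewhere we use $\theta\xi_P\le u_P$, and get
$$\int\theta\,\xi_P\le\int\theta\,\xi_{P^U}+\int_Wu_P+\frac{2T\eps^2}J .$$
Apply Theorem~\ref{bron} to $K$ with $\gamma=b\eps^2$, and put $E=\T(W)\setminus P^+$. This set contains no Poisson point. By Lemma~\ref{kubota},
$$\int_Wu_P\le V(E)+(cb\omega+o(1))\eps^2.$$
Consequently $\exp(n\int\theta\xi_P)$ is at most $\exp(a_n(2T/J+cb\omega+o(1)))$ times
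$$\sum_{(U,P^+)}\exp\Big(n\int\theta\,\xi_{\Pi_n^U}\Big)\cdot e^{nV(E)}\I(E\text{ contains no point}).$$
The sum runs over all possible values of the pair, and it has at most $J\exp(ca_n(R^{-m}+b^{-m/2}))$ terms.

For a fixed pair the two factors depend on the disjoint sets $\T(U)$ and $\T(W)$, so they are independent. The second has mean $1$. The first is at most $\exp(n\sum\theta_iD_i)$, by (\ref{additive}). Since $\psi_R\le\psi$ for $\theta\ge0$, Lemma~\ref{cells} bounds the upper limit in question by
$$\int\psi(\theta(x),x)\,dx+\frac{2T}J+c\,(b\omega+R^{-m}+b^{-m/2}).$$
Let $R\to\infty$, then $\delta\to0$, and finally $b,J\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{ldp}}

Put $\tilde Y_n=\eps^{-2}D(\Pi_n)$ and $Y_n^R=\eps^{-2}\sum_iD_i$. By Lemma~\ref{kubota} and (\ref{additive}),
\begin{equation}\label{sandwich}
Y_n^R-o(1)\le\tilde Y_n\le Y_n^R+\rho^*\eps^{-2}\int h_\Gamma ,
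\end{equation}
where the second inequality requires $\Pi_n$ to be close.

The function $\Lambda_R(\theta)=\int\psi_R(\theta,x)\,dx$ is finite and differentiable on $\R$. By Lemma~\ref{cells} and the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, $Y_n^R$ satisfies the large deviation principle with speed $a_n$ whose rate function is the Legendre transform of $\Lambda_R$. Define
$$I^\pm(\tau)=\sup_{\pm\theta\ge0}(\theta\tau-\Lambda(\theta)),$$
and define $I_R^\pm$ in the same way from $\Lambda_R$. As $R\to\infty$ we have $\Lambda_R\downarrow\Lambda$ on $(-\infty,0]$, so $I_R^-\uparrow I^-$. On $[0,\infty)$ we have $\Lambda_R\uparrow\Lambda$. Since $\Lambda(2\theta_*)=\infty$, for large $R$ the supremum defining $I_R^+(\tau)$ is attained in $[0,2\theta_*]$. By compactness $I_R^+\downarrow I^+$. We claim that for every $\tau>0$
\begin{equation}\label{tails}
a_n^{-1}\log\PP(\tilde Y_n\ge\tau)\to-I^+(\tau),\qquad a_n^{-1}\log\PP(\tilde Y_n\le\tau)\to-I^-(\tau).
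\end{equation}

In the first relation, the upper bound follows from Lemma~\ref{upper} with constant $\theta\in[0,\theta_*]$ and from (\ref{tight}) with large $T$. By (\ref{sandwich}), the lower limit is at least $-I_R^+(\tau')$ for all $R$ and all $\tau'>\tau$. This suffices, because $I^+$ is finite and convex, hence continuous.

In the second relation, (\ref{sandwich}) and Chebyshev's inequality bound the upper limit by $-I_R^-(\tau)$, hence by $-I^-(\tau)$. Next, $\tilde Y_n\le\tau$ if no cap of height $c\tau\eps^2$ is empty. By the Harris inequality for a net of caps, this has probability at least $e^{-O(a_n)}$. So $I^-$ is finite, and thus continuous, on $(0,\infty)$.

If $\sup h_\Gamma\le\eps^2$, then $\Pi_n$ is close and $\int h_\Gamma\ll\eps^2/R$. This event is increasing, and so is any event $\{Y_n^R<\tau'\}$. By (\ref{sandwich}), Lemma~\ref{skeleton} and the Harris inequality,
$$\PP(\tilde Y_n\le\tau)\ge e^{-ca_n/R}\,\PP(Y_n^R<\tau-c/R).$$
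So the lower limit is at least $-c/R-I^-(\tau-2c/R)$. Letting $R\to\infty$ completes the proof of (\ref{tails}).

With $n_\pm=n\pm\lceil n/\log n\rceil$ there is a coupling for which $\Pi_{n_-}\subset K_n\subset\Pi_{n_+}$, except with probability $\exp(-cn/\log^2n)$. Since $I^\pm$ are continuous, (\ref{tails}) holds for $Y_n$ as well. A similar coupling and (\ref{lln}) show that $\tilde Y_n\to\tau_0$ in probability. Hence $I^+=0$ on $(0,\tau_0]$ and $I^-=0$ on $[\tau_0,\infty)$. As $I=\max(I^+,I^-)$, the two limit formulas follow.

Finally, let $\delta>0$. By (\ref{tight}), (\ref{sandwich}) and Lemma~\ref{skeleton}, there is an $R$ for which $\PP(|\tilde Y_n-Y_n^R|>\delta)$ is exponentially small in $a_n$. The same is true of $\PP(|Y_n^R-\Lambda_R'(0)|>\delta)$. It follows that $|\Lambda'_R(0)-\tau_0|\le2\delta$, and that $\PP(|\tilde Y_n-\tau_0|>4\delta)$ is exponentially small. Thus $I(\tau)>0$ for $\tau\ne\tau_0$. \qed

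\section{Proof of Theorem~\ref{transition}}

(i) By monotone convergence, $\tau_c^-$ is the left derivative of $\Lambda$ at $\theta_*$. So $\theta_*$ is a maximizer in the definition of $I(\tau)$ exactly when $\tau\ge\tau_c^-$.

Since $I$ vanishes only at $\tau_0$, we have $\Lambda'(0)=\tau_0\le\tau_c^-$. If equality held, then $\psi(\cdot,x)$ would be linear on $[0,\theta_*]$ for almost all $x$, and by continuity for all $x$. For $x\in Z$ this contradicts Lemma~\ref{model}(c).

\medskip
(ii) By Lemma~\ref{model}(c), $\tau_c^-=\infty$ whenever $|Z|>0$. This is the case for $s=d$ and for the ball.

Under the second set of assumptions $Z$ is finite, and $\partial^+\psi(\theta_*,\cdot)$ is bounded outside any neighbourhood of $Z$. Let $x_0\in Z$, and let $2^{-k-1}<\|x-x_0\|\le2^{-k}$ with $k$ large. Then $t:=1-\theta_*\rho(x)\approx4^{-k}$, and convexity gives
\begin{equation}\label{slope}
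\partial^+\psi(\theta_*,x)\ll t^{-1}\big(\Psi(1-t/2,\pi_x)-\Psi(1-t,\pi_x)\big)\ll\|x-x_0\|^{-2}.
\end{equation}
This is integrable if $d\ge4$. To include $d=3$, note that in a $C^1$ orthonormal frame the density of $\pi_x$ is Lipschitz in $x$. Put $b_k=\Psi(1-4^{-k},\pi_{x_0})$, a bounded increasing sequence. By Lemma~\ref{model}(b), there is a constant $k_0$ such that the middle term of (\ref{slope}) is
$$\ll4^k\,(b_{k+k_0}-b_{k-k_0}+2^{-k}).$$
The $k$-th annulus has area $\ll2^{-km}\le4^{-k}$. The resulting series telescopes, so $\tau_c^+<\infty$.

\medskip
For the remaining parts fix $\tau>\tau_0$. By (\ref{tight}) we can fix $T$ with $\PP_\tau(K_n\in\G_T)\to1$. For $K_n\in\G_T$ let $\mu_n$ be the measure on $\partial K$ with density $\eps^{-2}\xi_{K_n}$. Then $Y_n\le\mu_n(\partial K)\le Y_n+o(1)$, and $Y_n(U)\le\mu_n(U)$.

Let $\theta\in[0,\theta_*]$ be a maximizer for $I(\tau)$. Let $O\subset\partial K$ have a boundary of measure zero, and let $\lambda\in\R$ satisfy $0\le(\theta+\lambda)\rho\le1$ on $O$. Apply Lemma~\ref{upper} to $\theta+\lambda\I_O$ and use Theorem~\ref{ldp}. For every real $b$ we obtain
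\begin{multline}\label{tilt}
\limsup_{n\to\infty}a_n^{-1}\log\PP_\tau\big(K_n\in\G_T,\ \lambda\mu_n(O)\ge\lambda b\big)\\
\le-\lambda b+\int_O\big(\psi(\theta+\lambda,x)-\psi(\theta,x)\big)\,dx .
\end{multline}

(iii) Here $\theta<\theta_*$. Take $\lambda=\theta_*-\theta$ and $b=\delta$. The right side of (\ref{tilt}) is at most $-\lambda\delta+c|O|$, which is negative if $O$ is a small ball in $\partial K$. Cover $\partial K$ by finitely many such open balls, and let $\eta$ be a Lebesgue number of the cover.

\medskip
(iv) Here $\theta=\theta_*$ and $|Z|=0$. Take $O=\partial K\setminus Z_\eta$, whose boundary is a null set for all but countably many $\eta$. Small $\lambda$ of both signs are allowed in (\ref{tilt}). Hence, with $\PP_\tau$-probability tending to $1$,
$$\int_O\partial^-\psi(\theta_*,x)\,dx-\frac\delta4\le\mu_n(O)\le\tau_c^++\frac\delta4 .$$
The integral tends to $\tau_c^-$ as $\eta\to0$. Since $I$ is strictly increasing on $[\tau_0,\infty)$, we have $\mu_n(\partial K)\to\tau$ in $\PP_\tau$-probability. Empty caps have diameter $o(1)$, so for $\eta'<\eta<\eta''$
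$$\mu_n(Z_{\eta'})-o(1)\le Y_n(Z_\eta)\le\mu_n(Z_{\eta''}).$$
Choosing $\eta'$ and $\eta''$ outside the countable exceptional set proves (iv). \qed

\section{Proof of Theorem~\ref{dent}}\label{dentproof}

The shape of the dent affects the probability only by a factor $\exp(O(a_nr^2))$, which Theorem~\ref{ldp} cannot detect. Instead, we show that the conditioned polytope is an almost optimal solution of a local isoperimetric problem. We then compare it with the body obtained by filling it up near $x_0$ and making a dent of the claimed shape.

Fix $\tau>\tau_c^+$, and fix $T$ as in the previous section. We use the chart at $x_0$, with $Q=\nabla^2\phi(0)$. Both sides of the identity $\int w(0,F)\,dF=\rho(0)$ are functions of $Q$. Differentiating in $Q$ gives
\begin{equation}\label{Aformula}
\int w(0,F)\,Q_F^{-1}\,dF=A .
\end{equation}

With $S'=A^{1/2}SA^{1/2}$, equation (\ref{riccati}) reads $4tS'+8S'^2=A^{1/2}HA^{1/2}$ with $t=\tr S'$. For each $t\ge0$ the matrix equation has one positive definite solution, and its trace decreases continuously in $t$. Hence $S$ exists and is unique. Put
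$$\LL g=\dv(A\nabla g),\quad\EE(g)=\int\langle A\nabla g,\nabla g\rangle,\quad\J(g)=\int\langle Hy,y\rangle g+\frac12\EE(g).$$
The function $g_\alpha$ is $C^{1,1}$. With $\lambda_\alpha=4\alpha\,\tr(AS)$, direct differentiation and (\ref{riccati}) give
\begin{equation}\label{EL}
\LL g_\alpha\le\langle Hy,y\rangle-\lambda_\alpha\ \text{ almost everywhere, with equality where }g_\alpha>0 .
\end{equation}
Multiplying by $g_\alpha$ and integrating, we get
\begin{equation}\label{Jvalue}
\J(g_\alpha)=\lambda_\alpha\int g_\alpha-\frac12\EE(g_\alpha).
\end{equation}

Note that $\eps^2=r^{m+4}$ and $\ell=r^{(m+4)/(m+2)}$. Since $m\ge3$, we have $\ell^{1/2}=o(r^{2/m})$. Let $\eta_1$ be the geometric mean of $\ell^{1/2}$ and $r^{2/m}$. Then
\begin{equation}\label{scales}
r=o(\eta_1),\qquad\ell=o(\eta_1^2),\qquad\eta_1^m=o(r^2).
\end{equation}
Fix a small $\eta_0>0$. By a \emph{scale} we mean a number $\eta=4^k\eta_1\le\eta_0$ with $k\ge0$. Let $C_\eta$ be a cap with centre $x_0$ and height $\approx\eta^2$ that contains all points $(y,t)$ with $\|y\|\le4\eta$ and $0\le t\le\eta^2$.

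\begin{lemma}\label{almost}
With $\PP_\tau$-probability tending to $1$, the following holds at every scale $\eta$. If a convex body $P'\subset K$ coincides with $K_n$ outside $C_\eta$ and $D(P')\ge D(K_n)$, then
$$V(P')\le V(K_n)+c\,\eta^m\eps^2 .$$
\end{lemma}

\begin{proof}
Write $C=C_\eta$. Condition on the indices and positions of the sample points outside $C$. The other $N$ points are independent and uniform in $C$. The event $N<nV(C)/2$ has probability at most $e^{-nV(C)/8}$, and $nV(C)/a_n\gg\eta_1^{m+2}\eps^{-2}\to\infty$. So we may discard this event at all scales, even under $\PP_\tau$.

Let $v$ be the maximum of $V(P'\cap C)$ over the compact convex $P'\subset K$ that contain the outside points and satisfy $D(P')\ge\tau\eps^2$. If there is no such set, then $Y_n\ge\tau$ is impossible. If all $N$ points fall in a given maximizer, then $Y_n\ge\tau$. So this event has conditional probability at least $(v/V(C))^N$.

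Apply the affine form of Theorem~\ref{bron} to the closure of $C$, with $\gamma=(\eps/\eta)^2$. Suppose that
\begin{equation}\label{wasteful}
V(K_n\cap C)\le v-(b+1)\gamma V(C).
\end{equation}
Then the $N$ points lie in a member of the family whose volume is at most $v-b\gamma V(C)\le ve^{-b\gamma}$. So the conditional probability of (\ref{wasteful}) is at most
$$(v/V(C))^N\exp\big(c_d(\eta/\eps)^m-b\gamma N\big).$$
Now $\gamma N\gg(\eta/\eps)^m$. For a large constant $b$, the event (\ref{wasteful}) is therefore less likely than $\{Y_n\ge\tau\}$ by a factor $\exp(-(\eta/\eps)^m)$. Integrate over the outside points and sum over the $O(\log n)$ scales. Since $\gamma V(C)\approx\eta^m\eps^2$, the lemma follows.
\end{proof}

From now on $P=K_n$ belongs to $\G_T$ and has the property in Lemma~\ref{almost}, and $f=f_n$ is its gap. All estimates are uniform over such $P$. For a scale $\eta$ let $\zeta(y)=\min\{1,(2-\|y\|/\eta)_+\}$, and put
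$$M_\eta=\eps^{-2}\int\zeta^2f,\qquad\Delta_\eta=\eps^{-2}\int\!\!\int\zeta^2wf_F,\qquad\Sigma(\eta)=\eps^{-2}\int_{\|y\|\le\eta}\|y\|^2f .$$
Then
\begin{equation}\label{loss}
\rho^*M_\eta-\Delta_\eta=\eps^{-2}\int\zeta^2(\rho^*-\rho)f+\eps^{-2}\int\!\!\int\zeta^2w\,(f-f_F).
\end{equation}
Both terms on the right are nonnegative, and the first is $\gg\Sigma(\eta)$.

\begin{lemma}\label{fill}
There is a convex body $\hat P$, with $P\subset\hat P\subset K$, that differs from $P$ only in the part $\|y\|\le3\eta$ of the chart, whose gap satisfies $\hat f\le(1-\zeta^2)f$, and for which
$$D(P)-D(\hat P)\le\eps^2(\Delta_\eta+E_\eta),\qquad E_\eta:=c\,\ell^2\eta^{-4}\,\Sigma(4\eta).$$
\end{lemma}

\begin{proof}
Write $\chi=1-\zeta^2$. Let $\hat P$ be the convex hull of $P$ and the points $(y,t)$ with $\|y\|\le2\eta$ and $\chi f\le t\le f$. An empty cap of $P$ has diameter $O(\ell)=o(\eta)$, and it stays empty unless it contains one of the new points. So the two bodies agree where claimed, and $\hat f_F=f_F$ for $\|y\|\ge3\eta$. For $\|y\|\le\eta$ we have $\hat f_F=0=\chi f_F$.

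Let $\eta\le\|y\|\le3\eta$, and consider an empty cap (\ref{chartcap}) of $P$ with $t>0$ and $p\perp F$. Put $a(v)=t+\langle p,v\rangle-\beta(y,v)$ and $h=\max a\ll\ell^2$. If $a(v)>0$, then $\|v\|^2\ll h$. Since $\zeta$ is $\eta^{-1}$-Lipschitz, for such $v$
\begin{align*}
(\chi(y)-\chi(y+v))\,a(v)&\le\Big(\frac{2\zeta(y)\|v\|}\eta+\frac{\|v\|^2}{\eta^2}\Big)h\\
&\le\zeta(y)^2\beta(y,v)+\frac{ch^2}{\eta^2}.
\end{align*}
Consider the function
$$\chi(y)t-\frac{ch^2}{\eta^2}+\langle\chi(y)p,v\rangle-\beta(y,v)=\chi(y)a(v)-\zeta(y)^2\beta(y,v)-\frac{ch^2}{\eta^2}.$$
Where $a(v)>0$ it is at most $\chi(y+v)a(v)\le(\chi f)(y+v)$, and elsewhere it is negative. So the cap it defines is empty for $\hat P$. It follows that
$$\hat f_F(y)\ge\chi(y)f_F(y)-c\,\ell^2\eta^{-2}\,\bar h(y),$$
where $\bar h(y)$ is the supremum of the heights of the empty caps of $P$ whose base contains $y$. By (\ref{vitali}),
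$$\int_{\eta\le\|y\|\le3\eta}\bar h\ll\int_{\eta/2\le\|y\|\le4\eta}f\ll\eps^2\eta^{-2}\Sigma(4\eta).$$
Now apply Lemma~\ref{chart}.
\end{proof}

\noindent\emph{The competitor.} For a function $g$ write $g^{[r]}(y)=r^4g(y/r)$. Let $\alpha$ range over a bounded interval. Then $g_\alpha^{[r]}$ is supported in a ball of radius $O(r)$, its gradient is $O(r^3)$, and its Hessian is $O(r^2)$. Since $\hat f=0$ for $\|y\|\le\eta$, the function $\hat f+g_\alpha^{[r]}$ is the gap of a convex body $P'$. This body coincides with $P$ outside $C_\eta$. Taylor expansion in (\ref{infconv}) gives, on the support of $g_\alpha^{[r]}$,
$$(g_\alpha^{[r]})_F=g_\alpha^{[r]}-\tfrac12\langle Q_F^{-1}\nabla g_\alpha^{[r]},\nabla g_\alpha^{[r]}\rangle+o(r^6).$$
By Lemma~\ref{chart} and (\ref{Aformula}),
\begin{equation}\label{dentgain}
\eps^{-2}\big(D(P')-D(\hat P)\big)=\rho^*\int g_\alpha-r^2\J(g_\alpha)+o(r^2).
\end{equation}
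The left side is continuous in $\alpha$ and vanishes at $\alpha=0$. As $\Delta_\eta+E_\eta\ll1$, there is a smallest $\alpha=\alpha(\eta)\ll1$ for which it equals $\Delta_\eta+E_\eta$.

With this choice $D(P')\ge D(P)$ by Lemma~\ref{fill}, and $V(P')-V(P)\ge\eps^2(M_\eta-\int g_\alpha)$. Lemma~\ref{almost} yields $M_\eta\le\int g_\alpha+c\eta^m$. Together with (\ref{dentgain}) this gives
\begin{equation}\label{key}
\rho^*M_\eta-\Delta_\eta\le r^2\J(g_{\alpha(\eta)})+o(r^2)+E_\eta+c\eta^m .
\end{equation}

\medskip
\noindent\emph{Width and mass.} By (\ref{scales}), (\ref{loss}) and (\ref{key}), uniformly over the scales,
$$\Sigma(\eta)\le c(r^2+\eta^m)+o(1)\,\Sigma(4\eta).$$
At the largest scale $\Sigma(4\eta)\ll1\ll\eta^m$. Induction from large scales to small ones gives
\begin{equation}\label{moment}
\Sigma(\eta)\ll r^2+\eta^m\qquad(\eta_1\le\eta\le\eta_0).
\end{equation}

In the rest of the proof $\zeta$, $M$ and $\Delta$ refer to the scale $\eta_1$. Put $\alpha_n=\alpha(\eta_1)$ and $\tilde f_n(y)=r^{-4}(\zeta^2f)(ry)$. By (\ref{moment}), $\Sigma(4\eta_1)\ll r^2$, and so $E_{\eta_1}=o(r^2)$. Thus (\ref{dentgain}) and (\ref{key}) give
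\begin{equation}\label{sharp}
0\le\rho^*M-\Delta\le r^2(\J(g_{\alpha_n})+o(1)),\qquad\rho^*\int g_{\alpha_n}=\Delta+o(1),
\end{equation}
and we have
\begin{equation}\label{tightness}
\int\tilde f_n=M=\int g_{\alpha_n}+o(1),\qquad\int\|y\|^2\tilde f_n\ll1 .
\end{equation}
For a small fixed $\eta$, summing (\ref{moment}) over annuli gives
$$\eps^{-2}\int_{\eta_1\le\|y\|\le\eta}f\ll\frac{r^2}{\eta_1^2}+\eta^{m-2}.$$
The functions $f_F$ of $P^{Z_\eta}$ agree with those of $P$ for $\|y\|\le2\eta_1$, are at most $f$, and vanish for $\|y\|\ge\eta$. By Lemma~\ref{chart},
$$Y_n(Z_\eta)=\Delta+O(\eta^{m-2})+o(1).$$
Theorem~\ref{transition}(iv) and (\ref{sharp}) now prove the assertion about $\rho^*\int g_{\alpha_n}$.

\medskip
\noindent\emph{The profile.} Take any sequence of polytopes $P$ as above, with $n\to\infty$. By (\ref{tightness}), along a subsequence $\alpha_n\to\alpha$ and $\tilde f_n\,dy$ converges weakly to a measure $\mu$ of total mass $\int g_\alpha$. It suffices to show that $\tilde f_n\to g_\alpha$ in $L^1$ along this subsequence.

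Let $g$ be any smooth function with compact support, and let $v_F=-Q_F^{-1}\nabla g^{[r]}$. By (\ref{infconv}),
$$f_F(y)\le f(y+v_F(y))+\beta(y,v_F(y)).$$
The map $y\mapsto y+v_F(y)$ is a diffeomorphism. It is the identity outside a ball of radius $O(r)$, on which $\zeta=1$. Also $v_F=O(r^3)$ and $\nabla v_F=O(r^2)$. Changing variables,
$$\int\zeta^2w(y,F)f(y+v_F(y))\,dy=\int\zeta^2f\,\big(w(y,F)-w(0,F)\,\dv v_F+O(r^3)\big)\,dy .$$
Integrate over $F$ and use (\ref{Aformula}). This yields
$$\Delta\le\eps^{-2}\int\zeta^2f\,(\rho+\LL g^{[r]})+\frac{r^2}2\EE(g)+o(r^2).$$
In view of (\ref{tightness}), it follows that
$$r^{-2}(\rho^*M-\Delta)\ge\int(\langle Hy,y\rangle-\LL g)\,\tilde f_n-\frac12\EE(g)-o(1).$$
Pass to the limit, using (\ref{sharp}), (\ref{Jvalue}) and $\langle Hy,y\rangle\ge0$:
\begin{equation}\label{dual}
\int(\langle Hy,y\rangle-\LL g)\,d\mu-\frac12\EE(g)\le\lambda_\alpha\int g_\alpha-\frac12\EE(g_\alpha).
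\end{equation}

Let $\omega_\delta$ be a radial mollifier supported in $\delta B^m$, and let $\varphi$ be a test function. Take $g=g_\alpha*\omega_\delta+\varphi$. By (\ref{EL}),
$$\langle Hy,y\rangle-\LL(g_\alpha*\omega_\delta)\ge\lambda_\alpha-c\delta^2$$
everywhere. Letting $\delta\to0$ in (\ref{dual}) and expanding $\EE(g_\alpha+\varphi)$, we obtain
$$\int\LL\varphi\,(g_\alpha\,dy-d\mu)\le\frac12\EE(\varphi).$$
Replacing $\varphi$ by small multiples of either sign shows that the left side is zero. So the Fourier transform of the finite signed measure $g_\alpha\,dy-\mu$ vanishes off the origin, and $\mu=g_\alpha\,dy$.

To upgrade weak convergence to convergence in $L^1$ we use the second term in (\ref{loss}), which is $O(r^2)$ by (\ref{sharp}). For $v\in F$ with $\|v\|\le r^3$ we have
$$\big(f(y)-f(y+v)\big)_+\le f(y)-f_F(y)+cr^6.$$
Since $j\ge1$, we may take a uniform unit vector $e$ in a uniform $F$, and $e$ is then uniform on the sphere. For fixed $R$ and $0\le t\le r^2$ we get
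$$\E_e\int_{\|y\|\le R+1}\big(\tilde f_n(y)-\tilde f_n(y+te)\big)_+dy\ll r^2 .$$
Adding up such steps gives the bound $O(t+r^2)$ on $\|y\|\le R$, for all $t\le1$. Therefore
$$\int_{\|y\|\le R}(\tilde f_n-\tilde f_n*\omega_\delta)_+\ll\delta+r^2 .$$
For fixed $\delta$, $\tilde f_n*\omega_\delta\to g_\alpha*\omega_\delta$ locally uniformly. Hence $(\tilde f_n-g_\alpha)_+\to0$ locally in $L^1$, and (\ref{tightness}) gives $\tilde f_n\to g_\alpha$ in $L^1(\R^m)$.

\medskip
\noindent\emph{Equality of the thresholds.} If $s=1$, then $j=m$ and $\pi_x$ does not depend on $x$. By (\ref{psi}), the two derivatives $\partial^\pm\psi(\theta_*,x)$ agree unless $\rho(x)$ belongs to a certain countable set. If $\partial K$ is real analytic, the nonconstant function $\rho$ has level sets of measure zero. So $\tau_c^-=\tau_c^+$.

Now let $s<d$ be arbitrary. A dilation multiplies both thresholds by the same factor, so we may drop the condition $V(K)=1$. The support functions of the bodies in Theorem~\ref{dent} then form an open set in the space of $C^4$ functions on the sphere. Parametrize the boundaries by their normals. Away from the maximum point, the integrand $(\partial^+\psi-\partial^-\psi)(\theta_*,\cdot)$ is upper semicontinuous in $K$, by Lemma~\ref{model}(a),(b). The bound (\ref{slope}) holds locally uniformly in $K$, and it is integrable since $m\ge3$. So $\tau_c^+-\tau_c^-$ is upper semicontinuous, and the set $\{\tau_c^+-\tau_c^-<\delta\}$ is open for every $\delta>0$.

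This set is also dense. Given $K$, choose a neighbourhood $O$ of $\nu(x_0)$ that contributes less than $\delta$ to $\tau_c^+$ for all bodies near $K$. Add $t\varphi$ to the support function, where $\varphi$ is smooth, is supported in $O$, and has a nondegenerate local maximum with value $0$ at $\nu(x_0)$. For small $t>0$ this increases $\rho^*$. Thus $\theta_*$ takes uncountably many values as $t$ ranges over any interval $(0,t_1)$.

The integral of $\psi(\theta,\cdot)$ over the part of the boundary with normals outside $O$ is a convex function of $\theta$ that does not depend on $t$. It is differentiable outside a countable set. So there are arbitrarily small $t$ for which this part contributes nothing to $\tau_c^+-\tau_c^-$. Baire's theorem completes the proof. \qed

\end{document}
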